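\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[subsection]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\COMB}{\mathrm{COMBINE}}
\newcommand{\AGG}{\mathrm{AGGREGATE}}
\newcommand{\READ}{\mathrm{READOUT}}

\title{A short proof of the approximation capability of GNNs\\ in node classification/regression tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) compute an output at each node of a graph by passing messages along its edges. D'Inverno, Bianchini, Sampoli and Scarselli showed that, on graphs with real labels and at most $r$ nodes, GNNs with $2r-1$ continuously differentiable layers and one hidden feature approximate in probability every measurable function that preserves the unfolding equivalence. Their argument partitions the domain, rounds the labels, codes and decodes trees, and interpolates. We give a short, self-contained proof with none of these steps. It rests on one elementary lemma: outside a set of arbitrarily small measure, a multiset of bounded size is determined by the sum of a single smooth function over its elements. The lemma is applied once per layer. The conclusion is also stronger: the layers are $C^\infty$ and independent of the target, and a continuous readout reproduces the target exactly with probability as close to one as desired.
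\end{abstract}

\section{Introduction}

Many learning problems on graphs ask for a class or a real value at every node. A message passing GNN produces it by repeatedly updating the feature of each node from the features of its neighbors. All that such a network can learn about a node is contained in the node's unfolding tree, or equivalently in its colors under the Weisfeiler--Lehman (1--WL) test~\cite{xu,morris}. Nodes with equal unfolding trees therefore receive equal outputs.

The main theorem of D'Inverno, Bianchini, Sampoli and Scarselli~\cite[Theorem 4.2.1]{dbss} says that, in probability, this is the only constraint. Let $P$ be a probability measure on a domain of pairs $(\G,v)$, where $\G$ is a connected graph with real labels and at most $r$ nodes, and let $\tau$ be a measurable function that takes equal values on nodes with equal unfolding trees. Then, for any $\varepsilon>0$ and $0<\lambda<1$, some GNN with $2r-1$ continuously differentiable layers and feature dimension one computes a function $\varphi$ with
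\begin{equation}\label{eq:goal}
P\big(\|\tau(\G,v)-\varphi(\G,v)\|\le\varepsilon\big)\ge 1-\lambda .
\end{equation}

For countably many labels there is a well-known easy argument~\cite{xu}: let each layer code the neighborhood injectively by one number, and read the output from the last code. For real labels this argument seems unavailable, because a continuous scalar function cannot be injective even on multisets of two real numbers~\cite{wagstaff}. The proof in~\cite{dbss} accordingly goes through a reduction to finitely many graphs with integer labels. We observe that the obstruction disappears once a set of small measure is discarded, which~\eqref{eq:goal} permits. The easy argument then applies directly to real labels.

This observation leads to the following results.
\begin{itemize}
\item We construct a smooth scalar function whose sums distinguish all multisets of bounded size that avoid a set of small measure (Lemma~\ref{lem:code}). It is a series of bump functions with rapidly decreasing weights.
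\item We deduce the theorem of~\cite{dbss} with the same depth and feature dimension (Theorem~\ref{thm:main}). The proof assumes no result on GNNs, color refinement or graph coverings.
\item The same proof gives~\eqref{eq:goal} with $\varepsilon=0$, with $C^\infty$ layers that serve all targets at once, and without connectedness. The version for neural network components follows by continuity (Theorem~\ref{thm:nn}).
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs and the ideas that we borrow. Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Approximation in probability modulo the unfolding equivalence goes back to Scarselli \emph{et al.}~\cite{scarselli}, who treated the original GNN model. The proof in~\cite{dbss} takes from that paper a partition of the domain into hypercubes. It replaces $\tau$ by a continuous function and reduces the problem to integer labels. It then builds layers that decode, join and recode trees, and makes them differentiable by interpolation. The depth $2r-1$ is obtained from the results of Krebs and Verbitsky on universal covers~\cite{krebs}. Beddar-Wiesing \emph{et al.}~\cite{beddar} extend the partitioning method to edge-attributed and dynamic graphs. Rounding is a delicate step in this method: it can make inequivalent nodes equivalent, so the rounded target need not preserve the equivalence. Our proof alters neither the labels nor the target.

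A second approach uses the Stone--Weierstrass theorem~\cite{azizian}. Together with Lusin's theorem it reaches measurable targets, as in the work of Chen \emph{et al.} on linear programs~\cite{chen}. It forms sums and products of networks by running them in parallel, so it does not by itself give feature dimension one. Gonon \emph{et al.}~\cite{gonon} approximate measurable targets in a different model, which has random node features and global aggregation.

Our proof is closest to the injective aggregation argument of Xu \emph{et al.}~\cite{xu}. Storing multiplicities as the digits of a sum is due to Zaheer \emph{et al.}~\cite{zaheer} and to~\cite{xu}, for countable alphabets. Amir \emph{et al.}~\cite{amir} and Bravo \emph{et al.}~\cite{bravo} show that one feature and an analytic activation suffice to simulate the 1--WL test on such alphabets. We mark the central node by a large integer weight, as in~\cite{bravo}.

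The other ingredients also have precedents. Coding points by a function that is independent of the target, at the cost of small gaps, is the idea behind Kolmogorov's superposition theorem~\cite{kolmogorov}. Izzo~\cite{izzo} constructs continuous real functions that are injective outside a null set; Lemma~\ref{lem:code} is a smooth multiset counterpart, with a small exceptional set in place of a null one. The depth bound is the partition refinement argument of Norris~\cite{norris}, applied to a disjoint union as in~\cite{krebs}. The compactness argument for the continuity of the readout is standard; see, e.g.,~\cite{dym}. What we add is Lemma~\ref{lem:code} and its application, layer by layer, to the distribution of the hidden features.

\section{Preliminaries}\label{sec:prelim}

Fix positive integers $r$, $q$ and $o$, and put $L=2r-1$. Double braces denote multisets, and \emph{smooth} means $C^\infty$.

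\subsection{Graphs}

A graph $\G$ has nodes $1,\dots,n$, where $n\le r$, and a label $\ell_v\in\R^q$ at each node $v$. The set of neighbors of $v$ is $ne[v]$, so $|ne[v]|\le r$. Graphs need not be connected.

Let $\X$ be the set of all pairs $(\G,v)$ with $v$ a node of $\G$. It is a finite disjoint union of Euclidean spaces, with one copy of $\R^{qn}$ for each choice of $n$, of the edges and of $v$. A \emph{domain} is a Borel set $\D\subseteq\X$. Probability measures are Borel, and a measure $P$ on $\D$ is viewed as the measure $B\mapsto P(B\cap\D)$ on $\X$.

\subsection{Graph neural networks}

A GNN with $L$ layers and feature dimension $m$ starts from $h_v^0=\ell_v$ and computes
\[
h_v^k=\COMB^{(k)}\big(h_v^{k-1},\ \AGG^{(k)}\ms{h_u^{k-1}:u\in ne[v]}\big)\in\R^m,\qquad 1\le k\le L .
\]
Its output is $\varphi(\G,v)=\READ(h_v^L)\in\R^o$. The composite map that produces $h_v^k$ from the previous features of $v$ and its neighbors is the $k$-th \emph{transition function}. A function of a multiset is called continuous, or smooth, if it is so as a function of the elements, for each fixed size.

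\subsection{Unfolding trees and unfolding equivalence}

The \emph{unfolding tree} $\T_v^0$ is a single root labeled $\ell_v$. For $k\ge1$, the tree $\T_v^k$ has a root labeled $\ell_v$ and the unordered subtrees $\T_u^{k-1}$, $u\in ne[v]$. Cutting $\T_v^k$ at depth $k-1$ gives $\T_v^{k-1}$. Hence, for nodes $u,w$ of any two graphs,
\begin{equation}\label{eq:rec}
\T_u^k=\T_w^k\iff
\T_u^{k-1}=\T_w^{k-1}\ \text{ and }\ \ms{\T_x^{k-1}:x\in ne[u]}=\ms{\T_y^{k-1}:y\in ne[w]} .
\end{equation}
This is also the recursion that defines equality of 1--WL colors, so colors may replace trees throughout.

\begin{Def}
Nodes $v$ of $\G$ and $v'$ of $\G'$ are \emph{unfolding equivalent}, written $v\sim v'$, if $\T_v^k=\T_{v'}^k$ for all $k$. The class $\mathcal F(\D)$ consists of the functions $\tau:\D\to\R^o$ such that $\tau(\G,v)=\tau(\G',v')$ whenever $v\sim v'$.\footnote{The two graphs may differ. This agrees with the description of $\mathcal F(\D)$ in~\cite{dbss} as the class of functions of unfolding trees.}
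\end{Def}

\section{Main Results}\label{sec:main}

\subsection{Coding the unfolding equivalence by one feature}

The first lemma is the heart of the proof.

\begin{Lem}[Smooth coding of multisets]\label{lem:code}
Let $\mu$ be a finite Borel measure on $\R^d$, let $N\ge1$ be an integer and let $\delta>0$. There are a smooth function $f:\R^d\to\R$ and a Borel set $S$, with $\mu(\R^d\setminus S)\le\delta$, such that the map
\[
M\longmapsto\sum_{x\in M}f(x)
\]
is injective on the multisets of at most $N$ points of $S$.
\end{Lem}

The function $f$ is built so that the $j$-th ``digit'' of the sum counts the points of $M$ in the $j$-th rational ball. Smoothing the indicator of a ball spoils this count only on a thin shell, and the shells are what we discard.

The second lemma is known~\cite{norris,krebs,dbss}. We include its short proof.

\begin{Lem}[Depth]\label{lem:depth}
If $(\G,v),(\G',v')\in\X$ and $\T_v^{L}=\T_{v'}^{L}$, then $v\sim v'$.
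\end{Lem}

Our network has $m=1$ and layers of the form
\begin{equation}\label{eq:layer}
h_v^k=(r+1)\,f_k(h_v^{k-1})+\sum_{u\in ne[v]}f_k(h_u^{k-1}),
\end{equation}
where $f_1:\R^q\to\R$ and $f_2,\dots,f_L:\R\to\R$. In other words,
\[
\AGG^{(k)}(M)=\sum_{x\in M}f_k(x),\qquad \COMB^{(k)}(h,a)=(r+1)f_k(h)+a .
\]
Both functions are smooth if $f_k$ is. Taking each $f_k$ from Lemma~\ref{lem:code} gives the next result.

\begin{Thm}[Coding of nodes]\label{thm:code}
For any probability measure $P$ on $\X$ and any $\delta>0$, there are smooth functions $f_1,\dots,f_L$ and a Borel set $A\subseteq\X$, with $P(A)\ge1-\delta$, such that the features~\eqref{eq:layer} satisfy
\[
h_v^L=h_{v'}^L\ \Longrightarrow\ v\sim v'\qquad\text{for all }(\G,v),(\G',v')\in A .
\]
\end{Thm}

\subsection{Approximation capability}

By Theorem~\ref{thm:code}, every $\tau\in\mathcal F(\D)$ is a function of the number $h_v^L$ on $A\cap\D$. The theorem of~\cite{dbss} places no condition on $\READ$, so this function can already serve as the readout. Lusin's theorem allows us to choose a continuous one.

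\begin{Thm}[Approximation by GNNs]\label{thm:main}
Let $\D$ be a domain of graphs with at most $r$ nodes, let $P$ be a probability measure on $\D$, and let $0<\lambda<1$. There are smooth functions $\COMB^{(k)}$ and $\AGG^{(k)}$, $1\le k\le 2r-1$, with feature dimension $m=1$, that have the following property. For every measurable $\tau\in\mathcal F(\D)$, there are a continuous $\READ$ and a compact set $K\subseteq\D$ such that
\[
P(K)\ge1-\lambda\qquad\text{and}\qquad \varphi=\tau\ \text{ on }K .
\]
In particular, \eqref{eq:goal} holds for every norm and every $\varepsilon>0$.
\end{Thm}

In applications, the components come from a parametric family. The following definition is that of~\cite{dbss}, except that we require approximation only for bounded inputs.

\begin{Def}
A class $\mathcal Q$ of GNNs with Borel components has \emph{universal components} if the following holds for every GNN with continuous components and all $R,\eta>0$. Some member of $\mathcal Q$, with the same depth and feature dimension, has transition functions and readout within $\eta$ of the given ones whenever there are at most $r$ neighbors and all input features have norm at most $R$.
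\end{Def}

\begin{Thm}[Approximation by neural networks]\label{thm:nn}
Let $\D$, $P$, $\lambda$ and $\tau$ be as in Theorem~\ref{thm:main}, and let $\mathcal Q$ have universal components. For every norm and every $\varepsilon>0$, some GNN in $\mathcal Q$ with $2r-1$ layers and $m=1$ satisfies~\eqref{eq:goal}.
\end{Thm}

We add some remarks on the scope of these statements. None of them is used in the proofs.

\begin{itemize}
\item \emph{Smooth readout.} The values of $h_v^L$ on $K$ are bounded. By the Weierstrass approximation theorem, for each $\varepsilon>0$ a polynomial $\READ$ therefore suffices for~\eqref{eq:goal}.

\item \emph{Arbitrary domains.} That $\D$ is Borel and $\tau$ is measurable is used only in the application of Lusin's theorem. For any subset $\D\subseteq\X$ with its relative Borel sets, and any $\tau\in\mathcal F(\D)$, Theorem~\ref{thm:code} with $\delta=\lambda$ gives an unrestricted $\READ$ such that $\varphi=\tau$ on the measurable set $A\cap\D$, of probability at least $1-\lambda$.

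\item \emph{Shared layers.} As in~\cite{dbss}, one transition function can serve all layers with scalar input. Let $R>0$ bound all features on $K$, and store $h_v^k+3Rk$ in place of $h_v^k$. The stored values lie in the disjoint intervals $I_k=[3Rk-R,3Rk+R]$. Choose smooth $f$ and $c$ with $f(t)=f_{k+1}(t-3Rk)$ and $c(t)=3R(k+1)$ on $I_k$. The common update is $c(h_v)+(r+1)f(h_v)+\sum_{u\in ne[v]}f(h_u)$.

\item \emph{The network must depend on $\lambda$.} Our network is independent of $\varepsilon$, but in general no GNN with $C^1$ layers and $m=1$ serves all $\varepsilon$ and all $\lambda$. Take one-node graphs with label uniform in $(0,1)^2$, and let $\tau$ be a Borel injection of the label into $\R$. If $\varphi=\tau$ almost surely, the last feature is a $C^1$ function $H$ of the label that is injective on a set $Z$ of full measure. Then $H$ is not constant, so near some point it is the first coordinate of a $C^1$ chart. By Fubini's theorem in that chart, some level curve of $H$ contains infinitely many points of $Z$, a contradiction.
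\end{itemize}

\section{Conclusion}\label{sec:concl}

Once a set of small probability is set aside, real labels can be treated like discrete ones: a smooth scalar layer performs one step of color refinement exactly. The approximation theorem of~\cite{dbss} then follows by induction on the layers, and the target enters only through the readout. Like the original proof, ours stores much information in one real number, and it gives no bound on the precision or the size of the networks in Theorem~\ref{thm:nn}. Such bounds would require quantitative assumptions on $P$ and $\tau$.

\appendix
\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:code}}

List the open balls of $\R^d$ with rational center and radius as $B_1,B_2,\dots$. Since $\mu$ is finite, $B_j$ contains a concentric closed ball $C_j$ with $\mu(B_j\setminus C_j)\le\delta2^{-j}$. Let $g_j$ be a smooth function equal to $1$ on $C_j$ and to $0$ outside $B_j$, and put
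\[
S=\R^d\setminus\bigcup_{j\ge1}(B_j\setminus C_j).
\]
Then $\mu(\R^d\setminus S)\le\delta$, and on $S$ each $g_j$ is the indicator function of $B_j$.

Choose $a_1,a_2,\ldots>0$ in turn, so small that $a_{j+1}\le a_j/(N+2)$ and that $a_jg_j$ and its partial derivatives up to order $j$ are bounded by $2^{-j}$ in absolute value. This is possible because $g_j$ has compact support. The series
\[
f=\sum_{j\ge1}a_jg_j
\]
and all its termwise derivatives converge uniformly, so $f$ is smooth. For a multiset $M$ of at most $N$ points of $S$,
\[
\sum_{x\in M}f(x)=\sum_{j\ge1}a_j\,M(B_j),
\]
where $M(B_j)\in\{0,\dots,N\}$ counts the points of $M$ in $B_j$, with multiplicity.

Let $M\ne M'$ be two such multisets. Some point has different multiplicities in them, and some rational ball contains that point and no other point of either. So there is a least $j$ with $M(B_j)\ne M'(B_j)$, and
\[
\Big|\sum_{x\in M}f(x)-\sum_{x\in M'}f(x)\Big|\ \ge\ a_j-N\sum_{i>j}a_i\ \ge\ a_j\Big(1-\frac{N}{N+1}\Big)\ >\ 0 .
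\tag*{$\square$}
\]

\subsection*{Proof of Lemma~\ref{lem:depth}}

Partition the nodes $u$ of the disjoint union of $\G$ and $\G'$ according to $\T_u^k$, and call the partition $\pi_k$. By~\eqref{eq:rec}, $\pi_{k+1}$ refines $\pi_k$ and is obtained from it by a rule that does not depend on $k$. Thus, once $\pi_{k+1}=\pi_k$, the sequence stays constant. The number of classes lies between $1$ and $2r$, so this happens for some $k\le2r-1=L$. Nodes in the same class of $\pi_L$ are therefore in the same class of every $\pi_k$. \qed

\subsection*{Proof of Theorem~\ref{thm:code}}

We choose $f_1,\dots,f_L$ in turn. Once $f_1,\dots,f_{k-1}$ are fixed, the features $h_u^{k-1}$ are continuous functions of the labels, and
\[
\mu_k(B)=\int\#\{\text{nodes $u$ of }\G:\ h_u^{k-1}\in B\}\ dP(\G,v)
\]
is a Borel measure of mass at most $r$, on $\R^q$ if $k=1$ and on $\R$ otherwise. Apply Lemma~\ref{lem:code} to $\mu_k$, with $N=2r+1$ and with $\delta/L$ in place of $\delta$, to obtain $f_k$ and $S_k$. The probability that some node $u$ has $h_u^{k-1}\notin S_k$ is at most the expected number of such nodes, which is at most $\delta/L$. Hence the Borel set
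\[
A=\{(\G,v):\ h_u^{k-1}\in S_k\text{ for all nodes $u$ of $\G$ and all }1\le k\le L\}
\]
has $P(A)\ge1-\delta$.

We show by induction on $k\le L$ that, for all nodes $u,w$ of any two graphs occurring in $A$,
\[
h_u^k=h_w^k\ \Longrightarrow\ \T_u^k=\T_w^k .
\]
For $k=0$, both sides say that $\ell_u=\ell_w$. For $k\ge1$, let $M_u$ be the multiset made of $r+1$ copies of $h_u^{k-1}$ and one copy of $h_x^{k-1}$ for each $x\in ne[u]$, and define $M_w$ likewise. These multisets have at most $2r+1$ points, all in $S_k$. By~\eqref{eq:layer}, the sums of $f_k$ over them are $h_u^k$ and $h_w^k$. So $h_u^k=h_w^k$ implies $M_u=M_w$.

The only point of $M_u$ with multiplicity greater than $r$ is $h_u^{k-1}$, and similarly for $w$. Hence $h_u^{k-1}=h_w^{k-1}$. Removing $r+1$ copies of this point leaves
\[
\ms{h_x^{k-1}:x\in ne[u]}=\ms{h_y^{k-1}:y\in ne[w]} .
\]
The induction hypothesis turns these two equalities into the right-hand side of~\eqref{eq:rec}, so $\T_u^k=\T_w^k$.

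The case $k=L$ and Lemma~\ref{lem:depth} prove the theorem. \qed

\subsection*{Proof of Theorem~\ref{thm:main} (Approximation by GNNs)}

Take the layers and the set $A$ from Theorem~\ref{thm:code}, with $\delta=\lambda/2$. They do not depend on $\tau$. The function $H(\G,v)=h_v^L$ is continuous on $\X$. On $A\cap\D$, pairs with the same value of $H$ are unfolding equivalent, so they have the same value of $\tau$. Thus $\tau=\rho\circ H$ on $A\cap\D$, for some function $\rho$.

Lusin's theorem states that, for a finite Borel measure on a Euclidean space, a measurable function on a Borel set has a continuous restriction to a compact subset that omits arbitrarily little of the measure of that set. Applied to the finitely many components of $\X$, it gives a compact $K\subseteq A\cap\D$ with $P(K)\ge1-\lambda$ and $\tau|_K$ continuous. For every closed $C\subseteq\R^o$, the set
\[
\{t\in H(K):\rho(t)\in C\}=H\big(K\cap\tau^{-1}(C)\big)
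\]
is compact, so $\rho$ is continuous on the compact set $H(K)\subset\R$. By Tietze's extension theorem, $\rho|_{H(K)}$ extends to a continuous function $\READ:\R\to\R^o$. On $K$ we have $\varphi=\READ\circ H=\tau$. \qed

\subsection*{Proof of Theorem~\ref{thm:nn}}

Take the GNN and the compact set $K$ of Theorem~\ref{thm:main}. Let $R$ bound the norms of all its features $h_u^k$, $0\le k\le L$, on $K$. For each $i\ge1$, choose a member of $\mathcal Q$ whose transition functions and readout are within $1/i$ of those of this GNN on inputs of norm at most $R+1$. Denote its features by $h_{u,i}^k$ and its output by $\varphi_i$.

We claim that $h_{u,i}^k\to h_u^k$ as $i\to\infty$, uniformly over $(\G,v)\in K$ and the nodes $u$ of $\G$. For $k=0$ the features coincide. Suppose the claim holds for $k-1$. For large $i$, all $h_{u,i}^{k-1}$ have norm at most $R+1$, so $h_{u,i}^k$ is within $1/i$ of the exact transition function evaluated at these perturbed features. The exact transition function is uniformly continuous on inputs of norm at most $R+1$, for each of the finitely many degrees. This gives the claim for $k$.

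The same step applied to the readout shows that $\varphi_i\to\varphi=\tau$ uniformly on $K$. Since $P(K)\ge1-\lambda$, the function $\varphi_i$ satisfies~\eqref{eq:goal} for large $i$. \qed

\end{document}
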